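\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\def\la{\lambda}
\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Sph{\mathbb{S}}
\def\bE{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cX{\mathcal{X}}
\def\cL{\mathcal{L}}
\def\cI{\mathcal{I}}
\def\sM{\mathsf{M}}
\def\Elo{E^{\mathrm{lo}}}
\def\Emid{E^{\mathrm{mid}}}
\numberwithin{equation}{section}

\title[The range of local universality]{Large deviations and the range of local universality for determinantal point processes on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
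\begin{abstract}
Let $\cX_\la$ be the determinantal point process on a closed $m$-dimensional Riemannian manifold defined by the Laplace eigenfunctions of frequency at most $\la$. Katori and Shirai showed that it has a universal limit on the scale $1/\la$. We ask on which scales $R/\la$, $1\ll R\ll\la$, this universality extends to large deviations at speed $R^{m+1}$. If the metric is real analytic near the base point, it extends to all of them. For every smooth metric it extends to $R=O(\log\la)$. When $m\ge2$ the logarithm is sharp: given a scale with $R/\log\la$ unbounded, universality fails for a Baire generic smooth metric, and the rescaled empirical measure satisfies no large deviation principle at this speed.
\end{abstract}
\maketitle

\section{Introduction}

Let $(M,g)$ be a closed smooth Riemannian manifold of dimension $m$. Write $H=-\Delta_g$, and let $\{\phi_j\}$ be a real orthonormal basis of $L^2(M)$ with $H\phi_j=\la_j^2\phi_j$, $\la_j\ge0$. The spectral projection
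\[
E_\la(x,y)=\sum_{\la_j\le\la}\phi_j(x)\phi_j(y)
\]
is the kernel of a determinantal point process (DPP) $\cX_\la$ on $M$.

Fix $p\in M$ and a basis of $T_pM$. The Gram--Schmidt procedure and the exponential map then give normal coordinates $x\in\R^m$ at $p$. For $R>0$ we put
\[
r=R/\la,\qquad \Xi_{\la,R}=\sum_{x\in\cX_\la}\delta_{x/r},
\]
the sum being over the points within the injectivity radius. Let $P_R$ be the Fourier projection of $L^2(\R^m)$ onto the frequencies $|\xi|\le R$, and let $\Pi_R$ be the DPP associated with $P_R$. Katori and Shirai \cite{KS} proved that $\Xi_{\la,R}$ converges weakly to $\Pi_R$ when $R$ is fixed and $\la\to\infty$, whatever the metric is.

In this paper we let the window grow. By a \emph{scale} we mean a function $R=R(\la)$ with $R\to\infty$ and $R/\la\to0$. A fixed ball then contains about $R^m$ points of $\Pi_R$. Displacing a positive fraction of them is an event of probability $\exp(-cR^{m+1})$. The standard example is the event that the ball is empty (cf.\ \cite{GLS}). Our question is whether the probabilities of such events are still independent of the metric.

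We call $g$ \emph{exponentially universal} at $p$ on the scale $R$ if $\Xi_{\la,R}$ and $\Pi_R$ can be coupled so that, for every ball $B\subset\R^m$ and every $\delta>0$,
\begin{equation}\label{eq:univ}
\lim_{\la\to\infty}\frac1{R^{m+1}}\log\Prob\Big(\big|(\Xi_{\la,R}\triangle\Pi_R)\cap B\big|\ge\delta R^m\Big)=-\infty .
\end{equation}
Here configurations are regarded as sets, and $\triangle$ is the symmetric difference. Our first result is the following.

\begin{thm}\label{thm:pos}
The metric $g$ is exponentially universal at $p$ in each of the following cases:
\begin{enumerate}
\item $g$ is smooth and the scale satisfies $R=O(\log\la)$;
\item $g$ is real analytic near $p$ and the scale is arbitrary.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:ldp}
In both cases of Theorem~\ref{thm:pos} the following hold.
\begin{enumerate}
\item The measures $R^{-m}\Xi_{\la,R}$ satisfy a large deviation principle (LDP) in the vague topology, with speed $R^{m+1}$ and a good rate function depending only on $m$.
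\item For every bounded Borel set $D\subset\R^m$,
\[
\log\Prob(\Xi_{\la,R}(D)=0)=\log\Prob(\Pi_R(D)=0)+o(R^{m+1}).
\]
\end{enumerate}
\end{cor}

On every scale the rescaled metric tends to the flat one in $C^\infty$, so the restriction $R=O(\log\la)$ may look technical. Our second result shows that it is necessary. We give the set of smooth metrics on $M$ the $C^\infty$ topology, in which it is a Baire space.

\begin{thm}\label{thm:neg}
Let $m\ge2$ and $A>1$. There are an open box $D\subset\R^m$ centered at the origin and constants $a,b>0$, depending only on $m$ and $A$, with the following properties. First, for large $R$,
\begin{equation}\label{eq:flat}
\Prob(\Pi_R(2D)\ge aR^m)\le e^{-AbR^{m+1}}.
\end{equation}
Second, for each $p\in M$ and each scale with $\limsup_{\la\to\infty}R/\log\la=\infty$, there is a residual set of smooth metrics for which each of the inequalities
\begin{align}
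\Prob(\Xi_{\la,R}(D)\ge3aR^m)&\ge e^{-bR^{m+1}},\label{eq:high}\\
\Prob(\Xi_{\la,R}(2D)\ge2aR^m)&\le e^{-AbR^{m+1}}\label{eq:low}
\end{align}
holds along its own sequence $\la\to\infty$. These metrics are not exponentially universal at $p$ on that scale, and for them $R^{-m}\Xi_{\la,R}$ satisfies no LDP with speed $R^{m+1}$ in the vague topology.
\end{thm}

Thus, already in a window of radius $(\log\la)^2/\la$, the universal process can misjudge the exponent of an overcrowding probability by an arbitrarily large factor.

\begin{ex}
A metric on $\Sph^1$ is analytic in the arclength parameter, so the assumption $m\ge2$ is needed. Theorem~\ref{thm:pos}(2) applies to flat tori, round spheres and closed hyperbolic manifolds. When $m\ge2$, Theorem~\ref{thm:neg} shows that its conclusion is destroyed by arbitrarily small smooth perturbations of these metrics.
\end{ex}

Earlier work on general manifolds and Schr\"odinger operators mainly concerns typical fluctuations: see \cite{GO} for two-term Szeg\H{o} asymptotics, \cite{DL} for local universality and central limit theorems, and \cite{TGG} for variance bounds. The closest results on large deviations are those of Berman \cite{Ber} for DPPs of holomorphic sections, extended to Stein manifolds in \cite{Eum}. They rest on pluripotential theory and cover the round sphere, where eigenfunctions are polynomials. We use that case to obtain the existence of the rate function in Corollary~\ref{cor:ldp}(1). The proofs of the two theorems do not depend on it.

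Both theorems come from the exponentially small eigenvalues of $E_\la$ restricted to the window. We sandwich $E_\la$ between two Fourier projections, with an error $O(\la^{-\infty})$ for smooth metrics and $e^{-c\la}$ for analytic ones. This gives \eqref{eq:univ} when the error is smaller than every $e^{-CR}$. Conversely, we construct an oscillating conformal factor of size $e^{-10R}$ which raises many of those eigenvalues. It is small in $C^\infty$ when $R\gg\log\la$. Raising small singular values by a tiny perturbation, and controlling them through a holomorphic determinant, are ideas familiar from non-selfadjoint spectral theory \cite{HS}.

\section{Determinantal point processes}\label{sec:DPP}

\subsection{Definition and basic facts}
By a \emph{kernel} we mean a trace class operator $0\le K\le1$ on an $L^2$-space. Its DPP $X$ has the correlation functions $\det(K(x_i,x_j))_{i,j}$. The process $X$ is a mixture of projection DPPs, in which each eigenvector of $K$ is retained independently with probability equal to its eigenvalue \cite{ST,HKPV}.

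If $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\mathbf 1_DK\mathbf 1_D$, then $X(D)$ is a sum of independent Bernoulli variables with means $\sigma_j$. Hence, for integers $k,\ell\ge0$,
\begin{equation}\label{eq:bern}
\Prob(X(D)\ge k)\ge\prod_{j\le k}\sigma_j,\qquad
\Prob(X(D)\ge k+\ell)\le\Big(\sum_{j>k}\sigma_j\Big)^{\ell}.
\end{equation}
We also use the domination theorem of Lyons and Goldman \cite{Gol,Lyo}: the projection DPPs of finite-dimensional subspaces $V\subset V'$ can be coupled so that $X\subset X'$.

\subsection{Couplings}

\begin{lem}\label{lem:rank}
Let $K_1,K_2$ be kernels of finite rank with $\rank(K_1-K_2)\le k$. Their DPPs can be coupled so that $|X_1\triangle X_2|\le2k$. If $K_1\le K_2$, the bound can be replaced by $k$.
\end{lem}

\begin{proof}
If $K_1\le K_2$, write $K_1=\sum_{i\le n}u_iu_i^*$ and $K_2=\sum_{i\le n+k}u_iu_i^*$. The Gram matrix $G$ of the $u_i$ satisfies $G\le1$. Take $w_i\in\C^{n+k}$ with Gram matrix $1-G$. The functions $u_i\oplus w_i$ are orthonormal on the base space enlarged by $n+k$ atoms. Apply the domination theorem to the spans of the first $n$ and of all $n+k$ of them, and discard the atoms.

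In general, let $Z=\ker(K_1-K_2)$ and let $Q_i$ be the projection onto $K_i^{1/2}Z$. The operator $K_0=K_i^{1/2}Q_iK_i^{1/2}$ does not depend on $i$, because
\[
\langle K_0f,f\rangle=\sup_{h\in Z}\big(2\operatorname{Re}\langle f,K_ih\rangle-\langle K_ih,h\rangle\big).
\]
Moreover $K_i-K_0\ge0$ vanishes on $Z$, so its rank is at most $k$. We apply the first case twice.
\end{proof}

\begin{lem}\label{lem:couple}
Let $K_1,K_2$ be kernels of finite rank with traces at most $T$, where $T\ge1$. Suppose that $K_1-K_2=F+S$ with $F,S$ selfadjoint, $\rank F\le k$, and trace norm $\|S\|_1\le t^2$, where $0<t<1$. Then there is a coupling such that
\[
\Prob(|X_1\triangle X_2|\ge2k+4\ell)\le4(tT)^\ell\qquad(\ell=1,2,\dots).
\]
\end{lem}

\begin{proof}
Let $S_\pm$ be the positive and negative parts of $S$, and let $S_-=\sum s_iv_iv_i^*$ be a spectral decomposition. Delete each point of $X_1$ independently with probability $t$. The remaining points have the kernel $(1-t)K_1$ and the deleted ones have the kernel $tK_1$. So $\ell$ or more points are deleted with probability at most $(tT)^\ell$.

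Next take independent Bernoulli variables $\beta_i$ with means $s_i/t$, and consider the random kernel
\[
(1-t)\Big(K_1+t\sum\beta_iv_iv_i^*\Big)\le1 .
\]
By Lemma~\ref{lem:rank} its DPP is reached by changing at most $\sum\beta_i$ points, and $\Prob(\sum\beta_i\ge\ell)\le t^\ell$. The correlation functions are affine in each $\beta_i$. After averaging, the process is therefore the DPP of $(1-t)(K_1+S_-)$.

In the same way we pass from $X_2$ to the DPP of $(1-t)(K_2+S_+)$. The two new kernels differ by $(1-t)F$, and Lemma~\ref{lem:rank} completes the chain of couplings.
\end{proof}

\subsection{Restrictions of Paley--Wiener kernels}
For $0<d<1$ we put
\[
D_d=(-d,d)\times(-4,4)^{m-1},\qquad L=\log(1/d).
\]
For a nonnegative trace class operator $K$ with eigenvalues $\sigma_j$ in decreasing order, write $\tr_{>k}K=\sum_{j>k}\sigma_j$.

\begin{lem}\label{lem:tail}
Let $C>0$ and let $B$ be a ball. We have $\tr_{>k}K\le e^{-CR}$ in the following cases.
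\begin{enumerate}
\item $K=\mathbf 1_BP_R\mathbf 1_B$, $R\ge1$ and $k=C'R^m$, where $C'=C'(B,C)$.
\item $K=\mathbf 1_B(P_{(1+2\eps)R}-P_{(1-2\eps)R})\mathbf 1_B$ and $k=\delta R^m$. Here $\delta>0$ is arbitrary, $\eps=\eps(B,C,\delta)$ is small, and $R$ is large.
\item $K=\mathbf 1_{2D_d}P_R\mathbf 1_{2D_d}$ and $k=C'R^m/L$. Here $C'=C'(m,C)$, $d$ is small, and $R$ is large.
\end{enumerate}
\end{lem}

\begin{proof}
In each case $K=GG^*$, where $G$ has the integral kernel $(2\pi)^{-m/2}e^{i\xi\cdot y}$ on the relevant set of $(y,\xi)$. It suffices to approximate this kernel uniformly, with error $O(e^{-CR})$, by one of rank at most $k$. For real $t$, the Taylor polynomial of $e^{it}$ of degree less than $n$ has error at most $(e|t|/n)^n$.

For (1), expand $e^{i\xi\cdot y}$ to degree $C_1R$ with $C_1$ large.

For (2), write $\xi=R(1+s)\omega$ with $|\omega|=1$ and $|s|\le2\eps$. Expand $e^{iR\omega\cdot y}$ to degree $C_1R$ and $e^{iRs\omega\cdot y}$ to degree $\theta R$, where $\theta<1$. The product is a polynomial of degree at most $\theta R$ in $s$ and at most $(C_1+1)R$ in $\omega\in\Sph^{m-1}$. Its rank is $O(\theta C_1^{m-1}R^m)$. We choose $C_1$, then $\theta$, and then $\eps$.

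For (3), write $y=(y_1,y')$. Expand $e^{i\xi'\cdot y'}$ to degree $C_1R$ and $e^{i\xi_1y_1}$ to degree $n=\lceil2CR/L\rceil$. For small $d$ the second error is at most $d^{n/2}\le e^{-CR}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{sec:pos}

\subsection{Eigenfunctions and plane waves}
Let $0<\eps\le1/4$. Choose a coordinate ball $\Omega$ centered at $p$ so small that $\big||\xi|_{g(x)}-|\xi|\big|\le\eps|\xi|/2$ on $\overline\Omega$. In the analytic case we also require $g$ to be analytic near $\overline\Omega$. We say that $\xi$ and $\la_j$ are \emph{separated} if
\[
\big||\xi|-\la_j\big|\ge\eps\Lambda\quad\text{and}\quad\Lambda:=\max(|\xi|,\la_j)\ge\la/4 .
\]

In the analytic case we put $n=\lfloor c\la\rfloor$ with a small constant $c>0$. A function $a\in C_c^\infty(\Omega)$ is \emph{admissible to order} $s\le4n$ if
\[
|\partial^\alpha a|\le(C_0n)^{|\alpha|}\qquad(|\alpha|\le s),
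\]
where $C_0$ is a large constant independent of $c$. There are cutoff functions $0\le\chi\le1$, equal to $1$ on a prescribed smaller ball, which are admissible to order $4n$ \cite[Theorem 1.4.2]{Hor}.

A derivative costs a factor $C_0n$ and one order. A product of two admissible functions is admissible with $2C_0$ in place of $C_0$. Multiplication by a function $h$ with $|\partial^\beta h|\le C^{|\beta|+1}\beta!$ costs a constant factor when $C_0\ge8C$, since
\[
|\partial^\alpha(ha)|\le C(C_0n)^{|\alpha|}\sum_{\beta}\Big(\frac{C|\alpha|}{C_0n}\Big)^{|\beta|}\le2^mC(C_0n)^{|\alpha|}.
\]
The next lemma follows the usual proof of microlocal elliptic regularity \cite[Section 8.6]{Hor}.

\begin{lem}\label{lem:wave}
Suppose that $\xi$ and $\la_j$ are separated, and let $I(a)=\langle ae^{i\xi\cdot x},\phi_j\rangle_{L^2(M)}$. For fixed $a\in C_c^\infty(\Omega)$ we have $I(a)=O(\Lambda^{-\infty})$. In the analytic case, if $c$ is small and $a$ is admissible to order $2n$, then
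\begin{equation}\label{eq:wave}
|I(a)|\le C\Big(\frac{\la}{8\Lambda}\Big)^n .
\end{equation}
\end{lem}

\begin{proof}
Write $e^{-i\xi\cdot x}(H-\la_j^2)e^{i\xi\cdot x}=q+Y$, where $q=|\xi|_{g(x)}^2-\la_j^2$. Then $|q|\ge\eps\Lambda^2/4$, and $Y$ is the sum of $H$ and a first order operator linear in $\xi$. Since $\phi_j$ is orthogonal to the range of $H-\la_j^2$,
\[
I(a)=I(\mathcal Ra),\qquad \mathcal Ra=-Y(a/q)=\Lambda^{-1}\mathcal R_1a+\Lambda^{-2}\mathcal R_2a .
\]
Here $\mathcal R_i$ has order $i$, with coefficients uniformly bounded in $C^\infty$. Iteration gives the first claim. In the analytic case the coefficients are uniformly bounded and holomorphic on a fixed complex neighborhood of $\overline\Omega$. The rules above give $|\mathcal R^na|\le(C_1n/\Lambda)^n$, and we take $c\le1/(8C_1)$.
\end{proof}

The eigenvalue counting function and the norms $\|\phi_j\|_{C^s}$ grow polynomially. So the right-hand side of \eqref{eq:wave} may be multiplied by $\Lambda^{O(1)}(1+\Lambda/\la)^{o(\la)}$, summed over $j$ and integrated over $\xi$ in the region $\Lambda\ge\la/4$, and the result is $O(e^{-c'\la})$. We call such quantities \emph{negligible}.

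\subsection{Comparison of the kernels}
Fix a ball $B$. Let $K$ be the kernel of $\Xi_{\la,R}|_B$ with respect to Lebesgue measure, and put
\[
K^0=\mathbf 1_BP_R\mathbf 1_B,\qquad K^\pm=\mathbf 1_BP_{(1\pm2\eps)R}\mathbf 1_B .
\]

\begin{lem}\label{lem:sandwich}
If $r$ is small in terms of $\eps$ and $B$, there is an operator $Z\ge0$ with
\[
K^--Z\le K\le K^++Z,\qquad \tr Z\le\eta_\eps(\la).
\]
Here $\eta_\eps(\la)=O(\la^{-\infty})$, and $\eta_\eps(\la)=O(e^{-c'\la})$ in the analytic case.
\end{lem}

\begin{proof}
We work in the coordinate $x$, where $\vol_g=w\,dx$, and write $P^\pm=P_{(1\pm2\eps)\la}$. Define a contraction $U:L^2(M)\to L^2(\R^m)$ by $Uf=\chi w^{1/2}f$, where $\chi=1$ on $\frac12\Omega$. Apply Lemma~\ref{lem:wave} with $a=\chi w^{-1/2}$. It shows that the Hilbert--Schmidt norms of
\[
(1-P^+)UE_\la\quad\text{and}\quad(1-E_\la)U^*P^-
\]
obey the bound claimed for $\eta_\eps$. Since $\rank E_\la=O(\la^m)$, it follows that
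\begin{align*}
UE_\la U^*&=P^+UE_\la U^*P^++Z_1\le P^++Z_1,\\
U^*P^-U&=E_\la U^*P^-UE_\la+Z_2\le E_\la+Z_2,
\end{align*}
with a bound of the same kind for $\|Z_1\|_1+\|Z_2\|_1$. On $rB\subset\frac12\Omega$, the operator $U$ is the unitary change of reference measure. We compress both inequalities to $rB$ and dilate by $1/r$. For $Z$ we take the sum of the absolute values of the two compressed errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Fix $B$ and $\delta,C>0$, and put $C_1=20C/\delta$ and $k=\delta R^m/8$. By Lemma~\ref{lem:tail}(2), choose $\eps$ so that $\tr_{>k}(K^+-K^-)\le e^{-C_1R}$ for large $R$. Assume that
\begin{equation}\label{eq:cond}
R\text{ is large},\qquad r\text{ is small},\qquad\eta_\eps(\la)\le e^{-C_1R}.
\end{equation}
We have
\[
0\le K-K^-+Z\le K^+-K^-+2Z,\qquad0\le K^0-K^-\le K^+-K^- .
\]
By the min--max principle, $\tr_{>k}$ of the two middle operators is at most $3e^{-C_1R}$ and $e^{-C_1R}$, respectively. Hence $K-K^0$ is the sum of a selfadjoint operator of rank at most $2k$ and one of trace norm at most $5e^{-C_1R}$.

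A spectral truncation makes $K^0$ of finite rank. It changes $K^0$ in trace norm, and its DPP in total variation, by as little as we wish. So Lemma~\ref{lem:couple} applies with $t^2=6e^{-C_1R}$, $T=O(R^m)$ and $\ell=\lfloor k\rfloor$. It gives a coupling with
\begin{equation}\label{eq:quant}
\Prob\big(|(\Xi_{\la,R}\triangle\Pi_R)\cap B|\ge\delta R^m\big)\le e^{-CR^{m+1}} .
\end{equation}
In both cases of the theorem, \eqref{eq:cond} holds for all large $\la$. Letting $B\uparrow\R^m$, $\delta\downarrow0$ and $C\uparrow\infty$ slowly enough, we obtain \eqref{eq:univ}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
(1) Exponential equivalence preserves an LDP with a good rate function \cite[Theorem 4.2.13]{DZ}. So it suffices to treat $R^{-m}\Pi_R$.

We use the following theorem of Berman \cite{Ber}. Consider an ample line bundle with a continuous metric on a projective manifold. Take a measure with non-pluripolar support which has the Bernstein--Markov property for every continuous weight. Then the normalized empirical measures of the DPPs of the holomorphic sections of the $k$-th power satisfy an LDP with a good rate function. The speed is $k$ times the number of points.

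This applies to $\Sph^m$ inside the complex quadric, where the process is $\cX_\la$. Indeed, $\sup|f|\le k^{O(1)}\|f\|_2$ for polynomials of degree $k$ on $\Sph^m$, and positive continuous weights are uniform limits of polynomials.

Cut off the spherical process by a continuous function equal to $1$ near $p$. For each fixed small $r$, the contraction principle gives an LDP with speed $R^{m+1}$ for $R^{-m}\Xi_{R/r,R}$. On the sphere, \eqref{eq:cond} holds for every sufficiently small fixed $r$ and all large $R$. By \eqref{eq:quant}, these measures are exponentially good approximations of $R^{-m}\Pi_R$ as $r\to0$. Hence $R^{-m}\Pi_R$ satisfies a weak LDP \cite[Theorem 4.2.16(a)]{DZ}. It is exponentially tight by \eqref{eq:bern} and Lemma~\ref{lem:tail}(1), and (1) follows.

(2) Take a ball $B\supset D$. By Kovrijkine's inequality \cite{Kov} there is $C$ such that $\|f\|_2^2\le e^{CR}\int_{\R^m\setminus B}|f|^2$ whenever $R\ge1$ and $P_{2R}f=f$. By Lemma~\ref{lem:sandwich}, both $K$ and $K^0$ are then at most $1-\frac12e^{-CR}$ for large $\la$. For either process $X$ we obtain
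\[
\frac{\bE\,e^{-2CR\,X(D)}}{\Prob(X(D)=0)}=\prod_j\Big(1+\frac{e^{-2CR}\sigma_j}{1-\sigma_j}\Big)\longrightarrow1 .
\]
By Jensen's inequality the two numerators are at least $e^{-O(R^{m+1})}$. By \eqref{eq:univ} their logarithms therefore differ by $o(R^{m+1})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:neg}}\label{sec:neg}

Let $m\ge2$, and put $c_*=\frac14(8m)^{1-m}$ and $C_*=20(m+2)$. The main step is the following proposition, which should be compared with Lemma~\ref{lem:tail}(3). Its point is that $C_*$ does not depend on $N$.

\begin{prop}\label{prop:pert}
Let $N\ge10$ be an integer and let $d\le d_0(m,N)$ be small. Let $g$ be analytic near $p$. Consider a sequence of $(\la,R)$ with $\la\to\infty$, $R/\log\la\to\infty$ and $R/\la\to0$. Then there are metrics $g_\la\to g$ in $C^\infty$ with the following property for large $\la$. The range of the spectral projection $E_{2\la/3}$ of $g_\la$ contains a subspace of dimension at least $c_*NR^m/L$ whose nonzero elements satisfy
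\begin{equation}\label{eq:mass}
\int_{rD_d}|v|^2>e^{-C_*R}\int_M|v|^2 .
\end{equation}
Here the volume and the normal coordinates are those of $g_\la$.
\end{prop}

Along such a sequence $\la^{O(1)}=e^{o(R)}$, and a negligible quantity remains negligible after multiplication by $e^{O(R)}$.

We perturb $g$ conformally. The positive Laplacian of $e^{2\tau\psi}g$ is $e^{-2\tau\psi}(H-(m-2)\tau\nabla\psi\cdot\nabla)$. Its derivative at $\tau=0$ is
\begin{equation}\label{eq:Hdot}
\dot H=-2\psi H-(m-2)\nabla\psi\cdot\nabla .
\end{equation}
To first order, a spectral subspace is moved by $1+\tau S$, where $[H,S]=-\dot H$. We first study $S$ for the flat metric.

\subsection{The flat metric}
Put $\nu=\lfloor R/(8m)\rfloor$ and $J=\lfloor R/L\rfloor$. For small $d$ we have $NJ\le\nu$. We use the low frequencies
\[
\xi=(\xi_1,\xi')\in\cI=\{0,\dots,NJ-1\}\times\{0,\dots,\nu-1\}^{m-1}
\]
and the high frequencies
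\[
\kappa_l=(100mN\nu+l,\ q_l\nu,\ 0,\dots,0),\qquad q_l=1+\lfloor l/J\rfloor,\quad0\le l<NJ .
\]
For large $R$ we have $|\xi|\le R/8$ and $12NR\le|\kappa_l|\le13NR$. Let
\[
u(y)=\sum_l2\cos(\kappa_l\cdot y),\qquad e_\xi(y)=e^{i\xi\cdot y}.
\]
For the flat metric and $\psi=u$, the equation $[H,S]=-\dot H$ is solved by
\[
S^{\flat}e_\xi=\sum_{\kappa=\pm\kappa_l}s(\xi,\kappa)e_{\xi+\kappa},\qquad
s(\xi,\kappa)=\frac{2|\xi|^2-(m-2)\kappa\cdot\xi}{|\kappa|^2+2\kappa\cdot\xi}.
\]

For a continuous function $f$, let $\cL f$ be the vector with the entries
\[
\frac1{(2\pi)^{m-1}}\int_{[-\pi,\pi]^{m-1}}f(t_j,y')\,e^{-i(\xi'\cdot y'+q\nu y_2)}\,dy',\qquad t_j=\frac{jd}R,
\]
where $0\le j<J$, $1\le q\le N$ and $\xi'\in\{0,\dots,\nu-1\}^{m-1}$. It depends only on the values of $f$ on $D'=[0,d/4]\times[-\pi,\pi]^{m-1}$. Note that
\begin{equation}\label{eq:kill}
\cL e_\xi=0\qquad(\xi\in\cI).
\end{equation}

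\begin{lem}\label{lem:flat}
If $d\le d_0(m,N)$ and $R$ is large, the matrix $\sM^\flat$ with the columns $\cL S^\flat e_\xi$, $\xi\in\cI$, has at least $k=(N-3)J\nu^{m-1}$ singular values greater than $2e^{-2R}$.
\end{lem}

\begin{proof}
The frequencies $-\kappa_l$ do not contribute, and $\sM^\flat$ is block diagonal in $\xi'$. Fix $\xi'$. The entry of the block in row $(j,q)$ and column $\xi_1$ is
\begin{equation}\label{eq:entry}
\sum_{l:\,q_l=q}s(\xi,\kappa_l)\,e^{i(\xi_1+\kappa_{l,1})t_j}.
\end{equation}
As a rational function of $\xi_1$, $s(\xi,\kappa_l)$ has a single pole, at
\[
\zeta_l=-\frac{\kappa_{l,1}}2-\frac{\beta_l}{2\kappa_{l,1}},\qquad\beta_l=\kappa_{l,2}^2+2\kappa_{l,2}\xi_2\in(0,\kappa_{l,1}^2/2].
\]
There $\kappa_l\cdot\xi=-|\kappa_l|^2/2$, so the numerator is at least $2\zeta_l^2$, and the residue $\rho_l$ is at least $1$. Since $\beta_l$ is nondecreasing, $\zeta_l-\zeta_{l+1}\ge1/4$. The numbers $\theta_l=\zeta_l+\kappa_{l,1}$ satisfy $1/2\le\theta_{l+1}-\theta_l\le1$ whenever $q_l=q_{l+1}$.

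The $l$-th term of \eqref{eq:entry} equals
\[
\frac{\rho_le^{i\theta_lt_j}}{\xi_1-\zeta_l}+G_{l,j}(\xi_1),
\]
with $G_{l,j}$ entire. On the circle $|\xi_1|=R/d$ we have $|G_{l,j}|\le C(m,N,d)e^J$. So on $|\xi_1|\le R$ it differs from its Taylor polynomial of degree less than $3J$ by $O(e^Jd^{3J})$. The block is therefore
\[
\mathsf V\operatorname{diag}(\rho_l)\,\mathsf C+(\text{a matrix of rank at most }3J)+O(e^{-5R/2}).
\]
Here $\mathsf C=(1/(\xi_1-\zeta_l))$ is a Cauchy matrix of size $NJ$. The matrix $\mathsf V$ is a direct sum of $N$ Vandermonde matrices of size $J$, with the nodes $e^{i\theta_ld/R}$.

Two nodes of one Vandermonde matrix are at distance at least $d|l-l'|/(4R)$, and $|\xi_1-\zeta_l|\le8NR$. The product of the distances from one of $h$ consecutive integers to the others is at least $(h-1)!/2^{h-1}$. The classical inversion formulas thus give
\[
\|\mathsf V^{-1}\|\le\frac{J\,(16R/d)^J}{(J-1)!},\qquad
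\|\mathsf C^{-1}\|\le\frac{NJ\,(32NR)^{2NJ}}{((NJ-1)!)^2}.
\]
The product of these bounds is $\exp\big(R+O(NR\,L^{-1}\log L)+o(R)\big)$, which is at most $e^{3R/2}$ for small $d$. Hence each block has at least $(N-3)J$ singular values greater than $2e^{-2R}$.
\end{proof}

\subsection{Passage to an analytic metric}
The curvature corrections to $S^\flat$ are far larger than $e^{-2R}$, so they cannot be treated as errors. We use instead the holomorphic dependence on the size of the window.

Let $H_z$ be the positive Laplacian of the metric $g_{ij}(zy)$ in the variable $y$. Let $\dot H_z$ be the operator \eqref{eq:Hdot} for this metric and $\psi=u$. There is $z_0>0$ such that the coefficients of $H_z$ are holomorphic and bounded for complex $|z|\le z_0$ and $|y_i|\le5$. Put
\[
\gamma=(20NR)^{-2},\qquad n_*=\lceil10^4N^2R\rceil,\qquad Q(t)=\gamma\sum_{0\le i<n_*}(1-\gamma t)^i .
\]
Then
\begin{equation}\label{eq:Q}
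|tQ(t)-1|\le e^{-20R}\qquad\text{for }\tfrac{15}{16}R^2\le t\le(20NR)^2 .
\end{equation}
With $(\ad H)X=HX-XH$, define the differential operator
\begin{equation}\label{eq:Sz}
S_z=-Q(\ad H_z)\dot H_z=\sum_{\alpha+\beta<n_*}c_{\alpha\beta}\,(R^{-2}H_z)^\alpha\,\dot H_z\,(R^{-2}H_z)^\beta .
\end{equation}
The scalar coefficients satisfy $\sum|c_{\alpha\beta}|\le3^{n_*}$. Let $\sM(z)$ be the matrix with the columns $\cL S_ze_\xi$, $\xi\in\cI$.

\begin{lem}\label{lem:z}
For large $\la$ there is $z\in[r/2,r]$ such that the product of the $k$ largest singular values of $\sM(z)$ is at least $e^{-3Rk}$.
\end{lem}

\begin{proof}
Apply Cauchy's estimates on nested polydiscs whose radii decrease from $5$ to $4$ in steps of $1/n_*$. Each factor $R^{-2}H_z$ in \eqref{eq:Sz} costs $O(n_*^2/R^2)=O(1)$. The functions $u$, $\nabla u$ and $e_\xi$ are $e^{O(R)}$ on these polydiscs. So $\sM(z)$ is holomorphic and $\|\sM(z)\|\le e^{C_2R}$ for $|z|\le z_0$, with $C_2$ independent of $\la$.

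By \eqref{eq:Q}, $\|\sM(0)-\sM^\flat\|\le e^{-19R}$. Lemma~\ref{lem:flat} gives isometries $V_1,V_2$ defined on $\C^k$ such that the subharmonic function
\[
h(z)=(Rk)^{-1}\log|\det V_1^*\sM(z)V_2|
\]
satisfies $h(0)\ge-2$. Also $h\le C_2$. Let $\omega_r$ be the harmonic measure at $0$ of the segment $[r/2,r]$ in the slit disc $\{|z|<z_0\}\setminus[r/2,r]$. Then
\[
-2\le\omega_r\max_{[r/2,r]}h+(1-\omega_r)C_2 .
\]
By scaling and the recurrence of planar Brownian motion, $\omega_r\to1$ as $r\to0$. So the maximum is eventually at least $-3$.
\end{proof}

We fix this $z$ and return to $M$, with $x=zy$. Put $\mu=R/z\in[\la,2\la]$. Take $\eps=1/10$ in Section~\ref{sec:pos}, and an admissible cutoff $\chi$ which is supported in $\frac12\Omega$ and equals $1$ on $\frac14\Omega$. Set
\begin{gather*}
\psi(x)=\chi(x)u(x/z),\qquad f_\xi(x)=\chi(x)e_\xi(x/z),\\
\Elo=E_{\mu/4},\qquad\Emid=E_{20N\mu}-E_\mu .
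\end{gather*}
Let $\dot H$ be given by \eqref{eq:Hdot}. Define $S$ on $L^2(M)$ by
\[
S\phi_i=-(H-\la_i^2)^{-1}\Emid\dot H\phi_i\qquad(\la_i\le\mu/4),
\]
and $S\phi_i=0$ otherwise. Its norm from $L^2$ to any fixed $C^s$ is $\la^{O(1)}$.

\begin{lem}\label{lem:S}
The functions $(1-\Elo)f_\xi$ for $\xi\in\cI$, and $(1-\Emid)\dot H\phi_i$ for $\la_i\le\mu/4$, are negligible in every fixed $C^s$ norm. Moreover,
\begin{equation}\label{eq:local}
|(Sf_\xi)(zy)-(S_ze_\xi)(y)|\le e^{-19R}\qquad(y\in D',\ \xi\in\cI).
\end{equation}
\end{lem}

\begin{proof}
Since $|\xi|/z\le\mu/8$, Lemma~\ref{lem:wave} shows that $(1-\Elo)(\mu^{-2}H)^\beta f_\xi$ is negligible for all $\beta<n_*$. The case $\beta=0$ is the first claim.

Call a function a \emph{high wave} if it is a sum of $O(R)$ terms $ae^{i\eta\cdot x}$, where $11N\mu\le|\eta|\le14N\mu$ and $a$ is $e^{O(R)}$ times a function admissible to order $2n$. By Lemma~\ref{lem:wave}, for $\alpha<n_*$ the operator $(\mu^{-2}H)^\alpha(1-\Emid)$ maps high waves to negligible functions.

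Let $\tilde\chi$ be an admissible cutoff equal to $1$ on $\frac12\Omega$. Then $\dot H\phi_i=\dot H(\tilde\chi\phi_i)$. Expand $\tilde\chi\phi_i$ in a Fourier integral. The part with $|\eta|>\mu/2$ is negligible by Lemma~\ref{lem:wave}. For $|\eta|\le\mu/2$ the function $\dot He^{i\eta\cdot x}$ is a high wave. This proves the second claim.

If $\la_i\le\mu/4$ and $\mu<\la_j\le20N\mu$, then $t=z^2(\la_j^2-\la_i^2)$ lies in the range of \eqref{eq:Q}. Hence, up to $\la^{O(1)}e^{-20R}$ in the supremum norm, $Sf_\xi$ equals
\[
\sum c_{\alpha\beta}\,(\mu^{-2}H)^\alpha\,\Emid\,z^2\dot H\,\Elo\,(\mu^{-2}H)^\beta f_\xi .
\]
We may delete $\Elo$ with a negligible error, because the operator to its left has norm $e^{O(R)}$ from $L^2$ to $C^0$.

Each application of $\mu^{-2}H$ to $f_\xi$ costs the amplitude a constant factor and two orders of admissibility. Since $n_*=o(n)$, the function $\dot H(\mu^{-2}H)^\beta f_\xi$ is a high wave. So we may also delete $\Emid$. What remains is a differential expression, which equals $S_ze_\xi$ on $\frac14\Omega$.
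\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pert}]
For $\mathbf c\in\C^{\cI}$ write $f_{\mathbf c}=\sum c_\xi f_\xi$. We let $\cL$ act on functions on $M$ through the coordinate $y$. By \eqref{eq:kill} and \eqref{eq:local},
\begin{equation}\label{eq:LM}
\cL f_{\mathbf c}=0,\qquad|\cL Sf_{\mathbf c}-\sM(z)\mathbf c|\le e^{-18R}|\mathbf c| .
\end{equation}
In particular $\|\sM(z)\|=e^{o(R)}$. By Lemma~\ref{lem:z}, at least $k/2$ singular values of $\sM(z)$ are then greater than $e^{-7R}$. So $|\sM(z)\mathbf c|\ge e^{-7R}|\mathbf c|$ on a subspace $\mathcal C$ of dimension at least $k/2\ge c_*NR^m/L$.

Now put
\[
\tau=e^{-10R},\qquad g_\la=e^{2\tau\psi}g .
\]
Each $C^s$ norm of $\psi$ is $\la^{O(1)}$ and $R/\log\la\to\infty$, so $g_\la\to g$ in $C^\infty$. Let $H'$ be the positive Laplacian of $g_\la$, and let $E'$ be its spectral projection at frequency $2\la/3$. For $\la_i\le\mu/4$, Lemma~\ref{lem:S} gives
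\[
(H'-\la_i^2)(\phi_i+\tau S\phi_i)=\tau(1-\Emid)\dot H\phi_i+O(\tau^2\la^{O(1)})=O(\tau^2\la^{O(1)})
\]
in every fixed $C^s$ norm. Since $\la_i\le\la/2$, the operator $H'-\la_i^2$ has a bounded inverse on the range of $1-E'$. The elliptic estimates for $H'$ are uniform in $\la$. Therefore $(1-E')(\phi_i+\tau S\phi_i)=O(\tau^2\la^{O(1)})$ in $C^1$. Summing over $i$, we obtain in $C^1$
\[
v_{\mathbf c}:=E'(1+\tau S)\Elo f_{\mathbf c}=f_{\mathbf c}+\tau Sf_{\mathbf c}+O(\tau^2\la^{O(1)}|\mathbf c|).
\]

For $\mathbf c\in\mathcal C$, \eqref{eq:LM} now gives $|\cL v_{\mathbf c}|\ge\frac12e^{-17R}|\mathbf c|$. Thus $\mathbf c\mapsto v_{\mathbf c}$ is injective on $\mathcal C$. Since $\|v_{\mathbf c}\|_{C^1}\le\la^{O(1)}|\mathbf c|$,
\[
\sup_{zD'}|v_{\mathbf c}|\ge e^{-18R}\|v_{\mathbf c}\|_{C^1}.
\]
So $|v_{\mathbf c}|\ge\frac12e^{-18R}\|v_{\mathbf c}\|_{C^1}$ on a ball of radius comparable to $e^{-18R}$ centered in $zD'$.

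The set $zD'$ lies in $rD_d$, at distance at least $dr/2$ from its boundary. On that box the normal coordinates of $g_\la$ and $g$ differ by $o(r)$. Hence the ball lies in the box $rD_d$ of $g_\la$. Integrating over the ball proves \eqref{eq:mass}, because $18(m+2)<C_*$.
\end{proof}

\subsection{Generic metrics}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $C'$ be given by Lemma~\ref{lem:tail}(3) for $C=9AC_*$. Choose $N\ge\max(10,8C'/c_*)$. Then choose $d$ small enough for that lemma and for Proposition~\ref{prop:pert}. Put
\[
D=D_d,\qquad a=\frac{c_*N}{4L},\qquad b=4aC_* .
\]
Since $C'/L\le a/2$, \eqref{eq:bern} gives
\begin{equation}\label{eq:flat2}
\Prob(\Pi_R(2D)\ge aR^m)\le\exp\big(-(\tfrac98Ab-o(1))R^{m+1}\big).
\end{equation}
This proves \eqref{eq:flat}.

Fix $p$ and the scale. For a positive integer $j$, let $\mathcal U_j$ be the interior of the set of metrics satisfying \eqref{eq:high} for some $\la\ge j$. Define $\mathcal V_j$ in the same way from \eqref{eq:low}. We show that both sets are dense.

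Metrics analytic near $p$ are dense, by polynomial approximation in a chart and a cutoff. It therefore suffices to approximate such a metric $g$.

By Theorem~\ref{thm:pos}(2) and \eqref{eq:flat2}, $g$ satisfies \eqref{eq:low} strictly for all large $\la$. Choose such a $\la\ge j$ different from all $\la_i$. Then $E_\la$, and with it the probability in \eqref{eq:low}, is continuous in the metric at $g$. So $g\in\mathcal V_j$.

Next apply Proposition~\ref{prop:pert} along a sequence on which $R/\log\la\to\infty$. For each large $\la$, choose $\la'\in(2\la/3,\la)$ which is not an eigenfrequency of $g_\la$. The projection $E_{\la'}$ is continuous in the metric at $g_\la$. So for all metrics near $g_\la$, \eqref{eq:mass} holds on a subspace of the range of $E_\la$ of dimension at least $4aR^m$. By the min--max principle and \eqref{eq:bern}, these metrics satisfy
\[
\Prob(\Xi_{\la,R}(D)\ge3aR^m)\ge e^{-C_*R\lceil3aR^m\rceil}\ge e^{-bR^{m+1}} .
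\]
Thus $g_\la\in\mathcal U_j$ for large $\la$, and $g_\la\to g$. The required residual set is $\bigcap_j(\mathcal U_j\cap\mathcal V_j)$.

For a metric in this set, \eqref{eq:flat} and \eqref{eq:high} contradict \eqref{eq:univ}, since $A>1$. Finally, suppose that $R^{-m}\Xi_{\la,R}$ satisfied an LDP with speed $R^{m+1}$ and rate function $I$. By \eqref{eq:high}, the infimum of $I$ over the closed set of measures $\{\varrho:\varrho(\overline D)\ge3a\}$ would be at most $b$. By \eqref{eq:low}, its infimum over the larger open set $\{\varrho:\varrho(2D)>2a\}$ would be at least $Ab$. This is impossible.
\end{proof}

\section{Concluding remarks}

The following questions remain open.

\begin{enumerate}
\item The event in Theorem~\ref{thm:neg} is the overcrowding of a thin box. Is the hole probability of a ball universal on every scale for all smooth metrics?

\item The two mechanisms in our proofs suggest that the threshold for metrics of Gevrey class $s$ is $R\asymp\la^{1/s}$. Is this so?

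\item We have assumed $R=o(\la)$ throughout. Does the global empirical measure of $\cX_\la$ satisfy an LDP with speed $\la^{m+1}$ on every closed analytic manifold? If it does, how is the rate function related to the geodesic flow?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ber} R. J. Berman, Determinantal point processes and fermions on complex manifolds: large deviations and bosonization, Comm. Math. Phys. \textbf{327} (2014), 1--47.

\bibitem{DL} A. Deleporte and G. Lambert, Universality for free fermions and the local Weyl law for semiclassical Schr\"odinger operators, arXiv:2109.02121.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{Eum} K. Eum, Large deviation principle for determinantal point processes on Stein manifolds, arXiv:2610.17669.

\bibitem{Gol} A. Goldman, The Palm measure and the Voronoi tessellation for the Ginibre process, Ann. Appl. Probab. \textbf{20} (2010), 90--128.

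\bibitem{GLS} G. Gouraud, P. Le Doussal and G. Schehr, Hole probability for noninteracting fermions in a $d$-dimensional trap, EPL \textbf{137} (2022), 50003.

\bibitem{GO} V. Guillemin and K. Okikiolu, Subprincipal terms in Szeg\H{o} estimates, Math. Res. Lett. \textbf{4} (1997), 173--179.

\bibitem{HS} M. Hager and J. Sj\"ostrand, Eigenvalue asymptotics for randomly perturbed non-selfadjoint operators, Math. Ann. \textbf{342} (2008), 177--243.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Determinantal processes and independence, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{KS} M. Katori and T. Shirai, Local universality of determinantal point processes on Riemannian manifolds, arXiv:2203.07595.

\bibitem{Kov} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, Proc. Amer. Math. Soc. \textbf{129} (2001), 3037--3047.

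\bibitem{Lyo} R. Lyons, Determinantal probability: basic properties and conjectures, Proc. ICM Seoul 2014, Vol. IV, 137--161.

\bibitem{ST} T. Shirai and Y. Takahashi, Random point fields associated with certain Fredholm determinants I, J. Funct. Anal. \textbf{205} (2003), 414--463.

\bibitem{TGG} H.-S. Tran, P. Gupta and S. Ghosh, Determinantal sampling on general spaces: fast approximation via diffusion geometry, arXiv:2607.06644.

\end{thebibliography}
\end{document}
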